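# Metric Regularity of Semi-Infinite Constraint Systems by Integration of a Vector Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Henrion and Klatte that metric regularity is equivalent to the extended Mangasarian–Fromovitz constraint qualification. The theorem concerns parametric systems in $\mathbb R^n$ with finitely many equations and a compact family of inequalities, where the data and their derivatives in the state variable are jointly continuous. A feasible point is reached by following an explicit vector field for a time equal to the residual. Beyond calculus and compactness, only Peano's existence theorem is used.

**Key Words.** Semi-infinite optimization, Metric regularity, Extended Mangasarian–Fromovitz constraint qualification, Continuous Newton method.

**AMS Classification.** 90C34, 90C31, 49J53.

## 1. Introduction

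A parametric constraint system is metrically regular at a reference solution if, for nearby points and parameters, the distance from the point to the feasible set is at most a fixed multiple of the constraint violation. To establish this property, one has to turn an approximate solution into an exact one while controlling the displacement.

For finitely many $C^1$ constraints, Robinson [15] characterized metric regularity by the Mangasarian–Fromovitz constraint qualification. Henrion and Klatte [10] obtained the semi-infinite counterpart, using the extended constraint qualification (EMFCQ) of Jongen *et al.* [13]. Their proof rests on a change of coordinates into epigraph form, adapted from [9], on Cominetti's perturbation theorem [6], and on Robinson's result itself. Two other routes are standard. One may translate EMFCQ into Robinson's condition for a cone constraint in a space of continuous functions, and then combine the Robinson–Ursescu theorem with an iteration of Lyusternik–Graves type; see [15], [6], and [3]. Or one may apply a variational principle to the residual and verify a descent estimate, following Ioffe [11], Auslender [2], and Borwein [4]; see the survey [12]. On both routes a linearized system is solved, and the resulting error has to be estimated uniformly and then removed.

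This paper proves the full theorem of [10] without incurring a linearization error. We write down a vector field along which the equations are corrected at an exactly prescribed rate and all nearly active inequalities improve at rate at least one. Feasibility of the endpoint of a trajectory then follows from the fundamental theorem of calculus. Parameters, equations, and inequalities are handled together, and no regularity theorem or implicit function theorem is invoked.

The ingredients have a history. Solving equations by integrating an inverse of the Jacobian is the continuous Newton method; see Ważewski [17], Neuberger [14], and, for underdetermined systems, Tanabe [16]. Flows of Mangasarian–Fromovitz directions are used in [7] and [13] to prove topological stability of feasible sets. Allibhoy and Cortés [1] use a related field to make a set defined by finitely many constraints asymptotically stable. Our contribution is to combine these ideas into a direct proof of the parametric estimate; we are not aware of an earlier proof of this form. For the converse we adapt the difference quotient argument of [10], so that it also yields the rank condition.

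## 2. Metric Regularity Results

Let $K\subseteq\mathbb R^s$ be compact, let $T$ be a metric space, and let $h:\mathbb R^n\times T\to\mathbb R^p$ and $g:K\times\mathbb R^n\times T\to\mathbb R$. We study the system

$$h(x,t)=u\qquad\text{and}\qquad g(j,x,t)\ge v(j)\quad(\forall j\in K)\tag{1}$$

in the unknown $x$. Its parameter is $\omega=(t,u,v)\in T\times\mathbb R^p\times C(K,\mathbb R)$, where $C(K,\mathbb R)$ carries the maximum norm, and its solution set is $M(\omega)$. The following hypothesis is in force throughout.

**Assumption 1.** The functions $h$ and $g$ are differentiable with respect to $x$, and $h$, $g$, $D_xh$, $D_xg$ are jointly continuous in all their arguments.

This is implied by Assumption 1 of [10], which also requires differentiability in $j$.

Fix any norm $\|\cdot\|$ on $\mathbb R^n$, and let $\operatorname{dist}$ be the associated distance, with $\operatorname{dist}(x,\emptyset)=+\infty$. With $\alpha^+:=\max\{\alpha,0\}$, the *residual* of (1) is

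$$r(x,\omega):=\max\Big\{\|u-h(x,t)\|_\infty,\ \max_{j\in K}\big(v(j)-g(j,x,t)\big)^+\Big\}.$$

It is continuous because $K$ is compact, and it vanishes exactly when $x\in M(\omega)$.

Fix $\omega^0=(t^0,0,0)$ and $x^0\in M(\omega^0)$. As in [10], system (1) is *metrically regular* at $(x^0,\omega^0)$ if there are $\beta>0$ and a neighborhood $U$ of $(x^0,\omega^0)$ with

$$\operatorname{dist}(x,M(\omega))\le\beta\, r(x,\omega)\qquad\forall (x,\omega)\in U.\tag{2}$$

If (2) is required only for $t=t^0$, we speak of metric regularity *with respect to right-hand side perturbations*.

Let $E:=\{j\in K\mid g(j,x^0,t^0)=0\}$ be the compact set of active indices. We say that EMFCQ holds at $x^0$ if

$$D_xh(x^0,t^0)\ \text{has rank } p\tag{3}$$

and there is $\xi\in\mathbb R^n$ with

$$D_xh(x^0,t^0)\xi=0,\qquad D_xg(j,x^0,t^0)\xi>0\quad(\forall j\in E).\tag{4}$$

We write $W:=[-1,1]^p$. Conditions over an empty index set are void, and for $p=0$ all terms involving $h$ or elements of $W$ are to be omitted.

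The idea of the proof is to regard the residual as a travel time. At a point with residual $\rho$, no constraint is violated by more than $\rho$. If we can move with speed at most $\beta$ while repairing all constraints at suitable rates, then we reach the feasible set after time $\rho$, having covered a distance of at most $\beta\rho$. The path is supplied by Peano's theorem [8, Chapter II, Theorem 2.1], which is the only result we quote.

**Lemma 1** (Peano). *Let $B\subseteq\mathbb R^n$ be the closed ball with center $x$ and radius $\delta$, and let $f:B\to\mathbb R^n$ be continuous with $\|f\|\le\beta$ on $B$. If $\rho>0$ and $\beta\rho\le\delta$, then there is a $C^1$ curve $z:[0,\rho]\to B$ with $z(0)=x$ and $\dot z=f(z)$.*

**Theorem 1.** *Under Assumption 1, EMFCQ at $x^0\in M(\omega^0)$ implies that system (1) is metrically regular at $(x^0,\omega^0)$.*

*Proof.* Since $E$ is compact, we may scale $\xi$ so that $D_xg(j,x^0,t^0)\xi>1$ on $E$. Then $K$ is the union of the compact sets

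$$K_1:=\{j\in K\mid D_xg(j,x^0,t^0)\xi\ge1\},\qquad K_2:=\{j\in K\mid D_xg(j,x^0,t^0)\xi\le1\}.$$

As $K_2$ does not meet $E$, we have $g(j,x^0,t^0)>0$ on $K_2$.

By (3), for $(y,t)$ near $(x^0,t^0)$ the matrix $H=D_xh(y,t)$ has the continuous right inverse $R(y,t):=H^\top(HH^\top)^{-1}$. For such $(y,t)$, for $w\in W$, and for a constant $\lambda>0$, put

$$F(y,t,w):=\lambda\xi+R(y,t)\big(w-\lambda D_xh(y,t)\xi\big),\qquad\text{so that}\qquad D_xh(y,t)F(y,t,w)=w.\tag{5}$$

By (4), $F(x^0,t^0,w)=\lambda\xi+R(x^0,t^0)w$, and $D_xg(j,x^0,t^0)R(x^0,t^0)w$ is bounded on $K\times W$. Hence we can fix first $\lambda$ and then $\beta$ so large that, at $(y,\omega)=(x^0,\omega^0)$ and for all $w\in W$,

$$\begin{aligned}
\|F(y,t,w)\|&<\beta,\\
D_xg(j,y,t)F(y,t,w)&>1&&(\forall j\in K_1),\\
g(j,y,t)&>v(j)&&(\forall j\in K_2).
\end{aligned}\tag{6}$$

These are strict inequalities between continuous functions, and $W$, $K_1$, $K_2$ are compact. So there are $\delta>0$ and a neighborhood $\Omega$ of $\omega^0$ such that $F$ is defined and (6) holds whenever $\|y-x^0\|\le2\delta$, $\omega\in\Omega$, and $w\in W$. We verify (2) on the neighborhood

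$$U:=\{(x,\omega)\mid \|x-x^0\|<\delta,\ \omega\in\Omega,\ \beta\, r(x,\omega)<\delta\}.$$

Let $(x,\omega)\in U$ and $\rho:=r(x,\omega)$. If $\rho=0$, then $x\in M(\omega)$ and (2) is clear. Otherwise put $w:=(u-h(x,t))/\rho\in W$. Lemma 1 gives a solution of

$$\dot z=F(z,t,w),\qquad z(0)=x,$$

on $[0,\rho]$ that stays within distance $\delta$ of $x$, hence within $2\delta$ of $x^0$. By (5) and (6), along this curve $h(z,t)$ has derivative $w$, and $g(j,z,t)$ has derivative greater than $1$ for $j\in K_1$. Integration over $[0,\rho]$ yields

$$\begin{aligned}
h(z(\rho),t)&=h(x,t)+\rho w=u,\\
g(j,z(\rho),t)&\ge g(j,x,t)+\rho\ge v(j)\qquad(\forall j\in K_1).
\end{aligned}$$

The inequalities with $j\in K_2$ hold at $z(\rho)$ by the last line of (6). Thus $z(\rho)\in M(\omega)$, and the first line of (6) gives $\|z(\rho)-x\|\le\beta\rho$. This proves (2). □

**Theorem 2.** *Under Assumption 1, metric regularity of (1) at $(x^0,\omega^0)$ with respect to right-hand side perturbations implies EMFCQ at $x^0$.*

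*Proof.* Fix $w\in W$ and let $\omega^k:=(t^0,w/k,1/k)$, where the last entry is a constant function on $K$. Then $\omega^k\to\omega^0$ and $r(x^0,\omega^k)\le1/k$. By (2), for all large $k$ the set $M(\omega^k)$ contains a point $x^0+d^k/k$ with $\|d^k\|\le\beta+1$. Since $h(x^0,t^0)=0$, and $g(j,x^0,t^0)=0$ on $E$, we have

$$\begin{aligned}
k\big[h(x^0+d^k/k,t^0)-h(x^0,t^0)\big]&=w,\\
k\big[g(j,x^0+d^k/k,t^0)-g(j,x^0,t^0)\big]&\ge1\qquad(\forall j\in E).
\end{aligned}$$

Along a subsequence $d^k$ converges to some $d$, and in the limit

$$D_xh(x^0,t^0)d=w,\qquad D_xg(j,x^0,t^0)d\ge1\quad(\forall j\in E).\tag{7}$$

As $w\in W$ was arbitrary, $D_xh(x^0,t^0)$ is onto, which is (3). The choice $w=0$ gives (4). □

## 3. Concluding Remarks

Metric regularity trivially implies its right-hand side version. Theorems 1 and 2 therefore show that, under Assumption 1, both properties are equivalent to EMFCQ, which is the complete result of [10]. The two proofs mirror each other: differentiating (2) produces the linear system (7), and integrating a continuous family of solutions of such systems gives (2) back. Neither proof needs a separate treatment of the case $E=\emptyset$, and both remain valid for any compact topological space $K$ and any topological space $T$.

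The proof of Theorem 1 also gives an explicit constant, namely any $\beta>\max_{w\in W}\|\lambda\xi+R(x^0,t^0)w\|$ with $\lambda$ as chosen there. We do not claim that it is optimal; for the exact modulus see Cánovas *et al.* [5]. Finally, Peano's theorem relies on finite dimension, so the argument does not replace the general theory of cone constraints in Banach spaces.
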